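# Cover-Independent Steganography in Finite-Alphabet, Finite-Range Gibbs Covers: The Square Root Law at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimedia covers are commonly described by Gibbs distributions. El-Arsh et al. found the maximum embedding rate under a KL divergence constraint after replacing the Gibbs distribution with a Gaussian one. In this paper, their optimization problem is treated for the Gibbs distribution itself. As in their model, the changes are chosen independently of the cover realization, and each change permutes the finite alphabet.

First, consider any Markov random field of bounded degree whose single-site conditional probabilities are bounded below. With $n$ elements and divergence at most $\delta$, the maximum embedding rate is $O(\sqrt{n\delta})$. This order is attained if a fixed fraction of the elements are uniformly nondegenerate. No decay of correlations is assumed.

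Second, consider translation-invariant finite-range Gibbs covers on the two-dimensional torus, whose only symmetries are global and commute with the changes. Along any locally convergent sequence of such covers, the maximum mutual information is $(L+o(1))\sqrt{n\delta}$, where $L$ is given by a limit of explicit finite quadratic programs. Codes attain $L$ when the Gibbs measure is unique up to symmetry. This includes the critical Ising model, for which the usual variance bound diverges.

## I. Introduction

A steganographic system hides a message in a cover object, such as an image, by changing some of its elements. More changes carry more information, but they also give a warden more evidence. The basic problem is to find the largest message that can be delivered for a given level of detectability. The answer depends on the statistics of the cover, and the standard model for the local dependence in multimedia is the Gibbs distribution.

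In [1], this problem was posed as maximizing the mutual information between the coded message and the stego object, subject to a bound $\delta$ on the KL divergence between the stego and cover distributions. The Gibbs distribution was considered intractable and was replaced with a correlated Gaussian distribution. The main theorem of [1] then gives the maximum embedding rate, in nats per cover, as

$$
\frac n2\ln a_*=(1+o(1))\sqrt{n\delta},\qquad a_*-\ln a_*=1+\frac{2\delta}{n},\quad a_*>1. \tag{1}
$$

This agrees with the Square Root Law (SRL), but it gives neither the order nor the constant for a non-Gaussian Gibbs cover. The usual converse for non-Gaussian noise bounds the rate through the variance of the log-likelihood. For a Gibbs cover this is the variance of the energy, which can grow faster than $n$ at a phase transition. The sender may also correlate the changes over arbitrarily large distances, so the problem does not reduce to a single element.

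In this paper, the Gaussian assumption is removed for finite alphabets and cover-independent embedding.

- Theorem 1 proves the SRL for every Markov random field (MRF) of bounded degree with conditional probabilities bounded below. The upper bound needs no stationarity or mixing, and it holds for all correlations between the changes. The lower bound needs a nondegeneracy condition.
- Theorem 2 gives the exact constant in the optimization problem of [1] for translation-invariant finite-range Gibbs covers in two dimensions. It holds at every positive temperature, along any locally convergent sequence of covers. It requires a condition on symmetries that is met by generic potentials and by the Ising and Potts models. The constant is also the coding limit when the Gibbs measure is unique up to symmetry.

Theorem 1 rests on a local detector that no pattern of changes can bias downward. Theorem 2 uses pairs of these detectors to show that an undetectable embedding in the plane breaks into isolated finite pieces.

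Section II reviews earlier results. Sections III and IV define the problem and the cover model. Section V states the theorems and proves the converses, and Section VI proves achievability. Sections VII to IX relate the results to the SRL, evaluate the constant in examples, and discuss the assumptions. Section X concludes the paper.

## II. Related Work

In [2], the SRL was proven for Markov chain covers with independent embedding operations. The associated Fisher information was computed in [3], and mixtures of operations were optimized through their Fisher information in [4]. The closest result to Theorem 1 is that of Ker [5], who extended the SRL to a class of MRFs that includes inhomogeneous Markov chains and Ising models. These results concern prescribed types of random embedding and rely on the decay of correlations in the cover.

In covert communication, the SRL was established in [6]. The exact constants for discrete memoryless and white Gaussian channels were obtained in [7], [8]. The quadratic program used here is the memoryless formula of [7] applied to a block of the cover. The new point is that blocks lose nothing in the limit, even without mixing.

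It was shown in [9] that the constant in (1) is the coding limit for Gaussian noise with any invertible covariance. For memoryless additive noise $Z$ with density $p$, the constant was bounded in [10] by $\sqrt{2\operatorname{Var}\ln p(Z)}$ under integrability conditions, with equality under further assumptions. Later refinements for fixed error probability [11], [12] also concern memoryless channels. A sender who uses the cover realization can attain a linear rate [13], and that setting is not considered here.

Several ideas in the proofs have earlier sources. Conditioning on the complement of separated sets is Besag's coding method [14]. Conditionally centered statistics were used for tests on Ising models at all temperatures in [15]. Lemma 2 starts from the fact that independent processing cannot increase a largest likelihood ratio, which is familiar from differential privacy [16]. Lemma 4 is related to [17], where the detectability of a random path is studied through the overlap of two independent copies.

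## III. System Model and Problem Statement

**Table I. List of symbols**

| Symbol | Meaning |
|---|---|
| $X$, $n$ | Set of sites (cover elements) and its size |
| $\mathbb V$, $q$ | Alphabet and its size |
| $G$ | Group of allowed changes |
| $c$, $m$, $s$ | Cover, pattern (coded message), and stego object |
| $P$, $Q$ | Distributions of $c$ and $s$ |
| $P^m$ | Distribution of $s$ for a fixed pattern $m$ |
| $\mathcal D$, $\mathrm{TV}$ | KL divergence (in nats) and total variation distance |

The cover is a random element $c$ of $\mathbb V^X$. Let $G$ be a nontrivial group of permutations of $\mathbb V$. A *pattern* is an element $m$ of $G^X$, and its *support* is the set of sites where it is not the identity. The stego object is $s=mc$, where $(mc)_x=m_x(c_x)$.

Cyclic shifts give $s=c+m \bmod q$, which is the finite-alphabet form of the model in [1]. The group of all permutations also allows least significant bit flipping and symmetric $\pm1$ changes with saturation.

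### A. Problem Statement

A code has a message, uniform on $M$ values, and an independent secret key shared by the sender and receiver. The pattern is a possibly random function of the message and key. All of these are independent of $c$. The receiver decodes from $s$ and the key. The warden knows $P$ and $Q$ but not the key.

The optimization problem of [1] is

$$
I_n(\delta)=\max\{I(m;s):\ \mathcal D(Q\|P)\le\delta\}, \tag{2}
$$

where the maximum is over all distributions of $m$. The objective satisfies

$$
I(m;s)=E\,\mathcal D(P^m\|P)-\mathcal D(Q\|P). \tag{3}
$$

Let $M_n(\delta,\eta)$ be the largest $M$ for a code with $\mathcal D(Q\|P)\le\delta$ and average decoding error at most $\eta$. Fano's inequality gives

$$
(1-\eta)\ln M_n(\delta,\eta)\le I_n(\delta)+\ln2. \tag{4}
$$

## IV. Stochastic Multimedia Model

### A. General Covers

Let $X$ be the vertex set of a graph, and let $\mathcal N_x$ consist of $x$ and its neighbours. The following assumptions are used throughout.

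- **(M1)** Every site has at most $d$ neighbours.
- **(M2)** $P$ is positive, and $P(c_x\mid c_{X\setminus\{x\}})$ depends only on $c_{\mathcal N_x}$ and is at least $\kappa>0$.

They hold for every Gibbs distribution with bounded clique potentials on a graph of bounded degree.

Write $E[\,\cdot\mid B^c]$ for the expectation given the cover outside $B$. Two sets are *separated* if they are disjoint and no edge joins them. By the Hammersley–Clifford theorem [14], $P$ is a product of clique factors. Thus, pairwise separated sets $B_1,\dots,B_k$ have two properties.

- **(F1)** Given the cover outside their union, the $c_{B_j}$ are independent. Each has the same conditional distribution as it has given the cover outside $B_j$.
- **(F2)** If $m_j$ is supported in $B_j$ and $m=m_1\cdots m_k$, then $P(mc)/P(c)=\prod_jP(m_jc)/P(c)$.

Let $\sigma,\sigma'$ be configurations on $\mathcal N_x$ that agree outside $x$. Define

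$$
r_x(\sigma,\sigma')=\frac{P(\sigma'_x\mid\sigma_{\mathcal N_x\setminus\{x\}})}{P(\sigma_x\mid\sigma_{\mathcal N_x\setminus\{x\}})}\in[\kappa,1/\kappa].
$$

The effect of a pattern on these ratios is measured by

$$
\Delta_x(m)=\max_{(\sigma,\sigma')}|r_x(m\sigma,m\sigma')-r_x(\sigma,\sigma')|,\qquad \Delta(m)=\sum_x\Delta_x(m).
$$

### B. Planar Covers

Let $X=(\mathbb Z/N\mathbb Z)^2$, so $n=N^2$, and let $|\cdot|$ be the maximum norm. Fix $\rho\ge1$ and a real function $V$ of the configuration on $\{0,\dots,\rho\}^2$. The temperature is absorbed into $V$. With $V_x$ the translate of $V$ by $x$, the cover distribution is

$$
P_N(c)\propto e^{-U(c)},\qquad U=\sum_xV_x.
$$

Distinct sites are neighbours if their distance is at most $\rho$. Then (M1) and (M2) hold uniformly in $N$. For large $N$, the local functions $r_x$ and $\Delta_x$ do not depend on $N$, so they are also defined on $\mathbb Z^2$.

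We say that $P_N\to\mu$ *locally* if all finite marginals converge. Every sequence of side lengths tending to infinity has a locally convergent subsequence. The limit $\mu$ is a translation-invariant Gibbs measure on $\mathbb Z^2$. In particular, it has the same conditional distributions on finite sets as $P_N$ for large $N$, and it satisfies (F1) [18].

Two further conditions are used.

- **(S)** Every $m\in G^{\mathbb Z^2}$ with $\Delta_x(m)=0$ for all $x$ is constant, and its value commutes with all of $G$. The group of these values is denoted by $H$.
- **(U)** All Gibbs measures of $V$ on $\mathbb Z^2$ agree on $H$-invariant local functions.

Appendix A shows that (S) holds for all $V$ outside finitely many hyperplanes. It also holds for the zero-field Ising and Potts models with nonzero coupling and cyclic shifts.

Condition (U) holds whenever the Gibbs measure is unique. It also holds for the zero-field Ising ferromagnet at every temperature, because each of its Gibbs measures is a mixture of two measures exchanged by the global flip [19], [20].

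## V. Main Results

### A. The Order of (2) for General Covers

The first lemma bounds the information carried by a pattern in terms of $\Delta(m)$.

**Lemma 1.** For all $m$ and $s$, $\ |\ln(P^m(s)/P(s))|\le\Delta(m)/\kappa$.

*Proof.* For $s=mc$, the logarithm equals $\Phi(c)=\ln P(c)-\ln P(mc)$. A change of $c$ at one site $x$ changes $\Phi$ by $\ln r_x(\sigma,\sigma')-\ln r_x(m\sigma,m\sigma')$ for some pair $(\sigma,\sigma')$. This is at most $\Delta_x(m)/\kappa$ in absolute value, so $\max\Phi-\min\Phi\le\Delta(m)/\kappa$. Since $m$ permutes the configurations, $\sum_c\Phi(c)=0$. Hence $\min\Phi\le0\le\max\Phi$. ∎

The second lemma shows that a single detector sees $\Delta(m)$ for all patterns at once. Its weights depend on the ranks of the ratios $r_x$, so no gap between their values is needed.

**Lemma 2.** There are $a=a(q,d,\kappa)>0$ and functions $g_x$ of $c_{\mathcal N_x}$, with $|g_x|\le1$, such that for every pattern $m$

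$$
E[g_x(mc)\mid\mathcal N_x^c]\ge a\,\Delta_x(m). \tag{5}
$$

The left side is zero when $m$ is the identity.

*Proof.* List the ordered pairs that agree outside $x$ as $(\sigma_i,\sigma_i')$, $1\le i\le k$, so that their ratios satisfy $r_1\le\dots\le r_k$. Here $k\le q^{d+2}$. Put $\theta=\kappa^{d+1}/2$ and

$$
g_x(c)=\kappa\sum_{i=1}^k\theta^i\Big(\mathbf 1\{c_{\mathcal N_x}=\sigma_i'\}-r_i\mathbf 1\{c_{\mathcal N_x}=\sigma_i\}\Big).
$$

Then $|g_x|\le\sum_i\theta^i\le1$.

Fix the cover outside $\mathcal N_x$, and let $p$ be the conditional distribution on $\mathcal N_x$. It satisfies $p(\sigma_i')=r_ip(\sigma_i)$. By (M2) and the chain rule, every value of $p$ is at least $2\theta$.

Applying $m^{-1}$ sends pair $i$ to pair $\pi(i)$, where $\pi$ is a permutation. With $p_i=p(m^{-1}\sigma_i)\in[2\theta,1]$, the left side of (5) is

$$
\kappa\sum_i\theta^ip_i(r_{\pi(i)}-r_i)
=\kappa\sum_{j=1}^{k-1}(r_{j+1}-r_j)\Bigg[\sum_{i:\,i\le j<\pi(i)}\theta^ip_i-\sum_{i:\,\pi(i)\le j<i}\theta^ip_i\Bigg].
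$$

This vanishes for the identity. Since $\pi$ is a permutation, the two inner sums have the same number $n_j$ of terms. Each term of the first is at least $2\theta^{j+1}$, and each term of the second is at most $\theta^{j+1}$. The expression is therefore at least

$$
\kappa\theta^k\sum_j(r_{j+1}-r_j)n_j\ \ge\ \kappa\theta^k\max_i|r_{\pi(i)}-r_i|=\kappa\theta^k\Delta_x(m).
$$

The inequality holds because $n_j\ge1$ whenever $\min(i,\pi(i))\le j<\max(i,\pi(i))$. Take $a=\kappa\theta^{q^{d+2}}$. ∎

**Theorem 1.** Assume (M1) and (M2). There is a constant $A=A(q,d,\kappa)$ such that the following hold for every group $G$.

1. For all $n$ and $\delta>0$, $\ I_n(\delta)\le A\sqrt{n\delta}$.
2. If a code has decoding error at most $\eta$ and $\mathrm{TV}(Q,P)\le\epsilon$, with $\gamma=1-\eta-\epsilon>0$, then
$$
\ln M\le2A\sqrt{n\ln(4/\gamma)}+\ln(2/\gamma).
$$
3. Fix $\zeta>0$. Suppose that at least $\zeta n$ sites each support a single-site pattern $b$ with $\mathcal D(P^b\|P)\ge\zeta$. Then there is $A'=A'(d,\kappa,\zeta)>0$ such that, for fixed $\delta>0$ and $0<\eta<1$ and all large $n$, both $I_n(\delta)$ and $\ln M_n(\delta,\eta)$ are at least $A'\sqrt{n\delta}$.

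*Proof.* Part 3) is proven in Section VI. Let $F=\sum_xg_x$, and for a fixed pattern $m$ put

$$
Y_m=\sum_x\big(g_x(mc)-E[g_x(mc)\mid\mathcal N_x^c]\big).
$$

Lemma 2 gives $F(mc)\ge a\Delta(m)+Y_m$ and $F(c)=Y_{\mathrm{id}}$.

By greedy colouring, $X$ splits into $J=(d+1)^3$ classes, in each of which distinct sites have graph distance at least four. The sets $\mathcal N_x$ of one class are separated. By (F1), the corresponding terms of $Y_m$ are conditionally independent and centered, and each has a conditional range of length at most two. Hoeffding's lemma within each class and Hölder's inequality across the classes give

$$
Ee^{tY_m}\le e^{Jnt^2/2},\qquad t\in\mathbb R. \tag{6}
$$

For part 1), use the variational inequality $E_Qf\le\mathcal D(Q\|P)+\ln E_Pe^f$ with $f=tF$ and $t=\sqrt{2\delta/(Jn)}$. This gives

$$
a\,E\Delta(m)\le E_QF\le\sqrt{2Jn\delta}. \tag{7}
$$

By (3) and Lemma 1, $I(m;s)\le E\Delta(m)/\kappa$. This proves part 1) with $A=\sqrt{2J}/(a\kappa)$.

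For part 2), let $T=\sqrt{2Jn\ln(4/\gamma)}$. From (6), $P(F>T)\le\gamma/4$. Likewise, $P^m(F\le T)\le\gamma/4$ whenever $a\Delta(m)>2T$. Since $Q(F>T)\le\epsilon+\gamma/4$, it follows that

$$
\Pr[a\Delta(m)>2T]\le\epsilon+\gamma/2.
$$

For every other pattern, Lemma 1 gives $P^m\le e^{2T/(a\kappa)}P$. A decoder that observes an independent sample from $P$ is correct with probability at most $1/M$. Therefore

$$
1-\eta\le\epsilon+\gamma/2+e^{2T/(a\kappa)}/M,
$$

which proves part 2). ∎

### B. Solution of (2) for Planar Covers

Let $P_N\to\mu$ locally. For a finitely supported pattern $b$, define

$$
\ell_b(c)=e^{U(c)-U(b^{-1}c)}-1,\qquad \mathcal E(b)=E_\mu[U(bc)-U(c)].
$$

The energy differences are finite sums. For every local function $f$,

$$
E_\mu f(bc)=E_\mu[f(1+\ell_b)], \tag{8}
$$

and $E[\ell_b\mid B^c]=0$ if $B$ contains the support of $b$.

Let $\nu$ assign nonnegative weights to the non-identity patterns supported in the square $B=\{1,\dots,R\}^2$. Write $\ell_\nu=\sum_b\nu(b)\ell_b$ and $\mathcal E(\nu)=\sum_b\nu(b)\mathcal E(b)$. Define the finite quadratic program

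$$
\Gamma_R=\sup_{\nu\ge0}\big\{2\mathcal E(\nu)-E_\mu\ell_\nu^2\big\},\qquad L_R=\frac{\sqrt{2\Gamma_R}}{R+\rho}. \tag{9}
$$

Let $U_B$ be the sum of the $V_x$ whose domains meet $B$. By (8), $\mathcal E(\nu)=E_\mu[U_B\ell_\nu]$. Optimizing the scale of $\nu$ and using the Cauchy–Schwarz inequality gives

$$
\Gamma_R=\sup_{\nu:\ \mathcal E(\nu)>0}\frac{\mathcal E(\nu)^2}{E_\mu\ell_\nu^2}\le\operatorname{Var}_\mu U_B. \tag{10}
$$

**Theorem 2.** Let $V$ satisfy (S), fix $\delta>0$, and let $N\to\infty$ along a sequence on which $P_N\to\mu$ locally.

1. The limit $L=\lim_RL_R$ exists, equals $\sup_RL_R$, and lies in $(0,\infty)$. Moreover,
$$
I_n(\delta)=(L+o(1))\sqrt{n\delta}.
$$
2. There is $C=C(V,G)$ such that $0\le L^2-\max_{R'\le R}L_{R'}^2\le C/\sqrt{\ln R}$ for all $R\ge2$.
3. If (U) also holds, then $P_N$ converges locally along the full sequence, and
$$
\lim_{\eta\to0}\liminf_{N\to\infty}\frac{\ln M_n(\delta,\eta)}{\sqrt{n\delta}}=\lim_{\eta\to0}\limsup_{N\to\infty}\frac{\ln M_n(\delta,\eta)}{\sqrt{n\delta}}=L.
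$$

The converse passes to a limit of optimal embeddings and extracts from it a feasible point of (9). Below, $C$ denotes constants that depend only on $V$ and $G$.

**Active sites.** By Lemma 1, $P_N$ is $H$-invariant, and hence so are $U$ and $\mu$. Averaging $V$ over $H$ does not change $U$, so assume that $V$ is $H$-invariant.

Put $\chi_x(m)=0$ if $m$ is constant on $\mathcal N_x$ with a value in $H$. Otherwise put $\chi_x(m)=1$ and call $x$ *active*. There are $\rho_1$ and $\Delta_*>0$ such that

$$
\sum_{|y-x|\le\rho_1}\Delta_y(m)\ge\Delta_*\chi_x(m)\quad\text{for all }m. \tag{11}
$$

Indeed, $\Delta_y$ takes finitely many values. If (11) failed, there would be patterns that are active at the origin and have $\Delta_y=0$ on larger and larger squares. A limit point would contradict (S).

Choose the $g_y$ of Lemma 2 to be translates of one another, and set $f_x=\sum_{|y-x|\le\rho_1}g_y$. This function depends on the square $W_x$ of radius $\rho_2=\rho_1+\rho$ about $x$. With $a'=a\Delta_*$, Lemma 2 and (11) give

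$$
E[f_x(mc)\mid W_x^c]\ge a'\chi_x(m),\qquad E[f_x(c)\mid W_x^c]=0. \tag{12}
$$

**The limit of optimal embeddings.** Pass to a subsequence on which $I_n(\delta)/\sqrt{n\delta}$ tends to its limit superior. Take an optimal random pattern in (2) and translate it by an independent uniform shift. This preserves $E\,\mathcal D(P^m\|P)$. By convexity it also preserves the constraint.

Put $t=\sqrt{\delta/n}$. From (7), (11) and translation invariance, $E\chi_0(m)\le Ct$.

Let $\mathcal A$ be the space of local functions of $m$ that vanish on the constant patterns in $H$. If $\psi\in\mathcal A$ depends on a square $W$, then $|\psi|\le\|\psi\|_\infty\sum_{x\in W}\chi_x$, so $E\psi(m)=O(t)$. Since $\mathcal A$ has countable dimension, along a further subsequence

$$
\lambda(\psi)=\lim t^{-1}E\psi(m)
$$

exists for all $\psi\in\mathcal A$. The functional $\lambda$ is linear, positive and translation invariant, and $\lambda(\chi_0)\le C$. The same limit holds if $\psi$ is replaced by functions $\psi_N\in\mathcal A$ that depend on a fixed square and converge to $\psi$.

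Let $v_x(m)=E_\mu[V_x(mc)-V_x(c)]$, so that $|v_x|\le C\chi_x$. The divergence $\mathcal D(P^m\|P)$ is the sum over $x$ of the same expression with $P_N$ in place of $\mu$. Hence (3) gives

$$
\limsup_N\frac{I_n(\delta)}{\sqrt{n\delta}}\le\Lambda,\qquad\text{where }\Lambda=\lambda(v_0)\in[0,C]. \tag{13}
$$

The next lemma expresses the divergence constraint in terms of $\lambda$.

**Lemma 3.** Let $B$ be a square of side $R$, and let $g$ be a function of $c_B$ with $E[g\mid B^c]=0$. Then $\hat g(m)=E_\mu g(mc)$ belongs to $\mathcal A$, and

$$
2\lambda(\hat g)-E_\mu g^2\le2(R+\rho)^2,\qquad \lambda(\hat g)^2\le2(R+\rho)^2E_\mu g^2. \tag{14}
$$

*Proof.* Membership in $\mathcal A$ follows from the $H$-invariance of $\mu$. Place $k=\lfloor N/(R+\rho)\rfloor^2$ separated translates of $B$ in the torus, with corresponding translates $g^{(j)}$ of $g$. For large $N$, the product $Z=\prod_j(1+tg^{(j)})$ is positive, and $E_PZ=1$ by (F1). Since $Q$ is translation invariant,

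$$
\delta\ge E_Q\ln Z=k\Big(tE_Qg-\tfrac12t^2E_Qg^2+O(t^3)\Big).
$$

Here $t^{-1}E_Qg\to\lambda(\hat g)$ and $kt^2\to\delta/(R+\rho)^2$. With probability $1-O(t)$, the pattern is constant on $B$ with a value in $H$, so $E_Qg^2\to E_\mu g^2$. This proves the first inequality. The second follows by applying the first to all multiples of $g$. ∎

**Lemma 4.** The function $u(z)=\lambda(\chi_0\chi_z)$ satisfies $\sum_{z\in\mathbb Z^2}u(z)^2\le C$.

*Proof.* Let $\rho_3=2\rho_2+\rho$, and call two sites *close* if their distance is at most $\rho_3$. If $x$ and $y$ are not close, then $W_x$ and $W_y$ are separated. In that case (F1) and (12) give

$$
E_\mu[f_x(mc)f_y(mc)]\ge a'^2\chi_x(m)\chi_y(m).
$$

Fix $K$ and put

$$
\Sigma=\sum_{\rho_3<|z|\le K}u(z)^2,\qquad g=\sum_{x\in\{1,\dots,R\}^2}\ \sum_{\rho_3<|z|\le K}u(z)f_xf_{x+z}.
$$

By (12), $g$ satisfies the hypothesis of Lemma 3 on a square of side $R+2K+2\rho_2$. The preceding inequality gives $\lambda(\hat g)\ge a'^2R^2\Sigma$.

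Now expand $E_\mu g^2$. By (12), the term $E_\mu[f_xf_{x+z}f_yf_{y+w}]$ vanishes if one of its four sites is close to none of the others. The site $x$ is not close to $x+z$, and $y$ is not close to $y+w$. So in a nonzero term, $x$ and $x+z$ are close to $y$ and $y+w$ in one of the two orders.

Thus each index $(x,z)$ has at most $2(2\rho_3+1)^4$ partners $(y,w)$. Since $2u(z)u(w)\le u(z)^2+u(w)^2$, we get $E_\mu g^2\le CR^2\Sigma$. Then (14) gives

$$
a'^4R^4\Sigma^2\le C(R+2K+2\rho_2+\rho)^2R^2\Sigma.
$$

Letting $R\to\infty$ yields $\Sigma\le C$, uniformly in $K$. The finitely many terms with $|z|\le\rho_3$ satisfy $u(z)\le\lambda(\chi_0)$. ∎

*Proof of Theorem 2.* Let $B=\{1,\dots,R\}^2$, and let $\partial B$ be the ring of $4R+4$ sites at distance one from $B$. Put $\iota(m)=\max_{y\in\partial B}\chi_y(m)$, and call $m$ *enclosed* if $\iota(m)=0$.

*Step 1: patterns that are not enclosed are negligible.* We have

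$$
\omega_R:=\sum_{x\in B}\lambda(\iota\chi_x)\le(4R+4)\sum_{|z|\le R}u(z). \tag{15}
$$

For fixed $K$, the Cauchy–Schwarz inequality bounds the last sum by

$$
\sum_{|z|\le K}u(z)+(2R+1)\Big(\sum_{|z|>K}u(z)^2\Big)^{1/2}.
$$

Lemma 4 therefore gives $\omega_R=o(R^2)$. This estimate is where two dimensions are needed.

*Step 2: enclosed patterns give a feasible point.* The ring is connected, so an enclosed $m$ equals a single $h\in H$ at all sites within distance $\rho$ of $\partial B$. Let $m^\circ$ equal $mh^{-1}$ on $B$ and the identity elsewhere.

The support of $m^\circ$ is at distance more than $\rho$ from $B^c$. Hence all its active sites lie in $B$, and $\ell_{m^\circ}$ depends only on $c_B$. For $x\in B$ we have $m=m^\circ h$ on $\mathcal N_x$, so $\chi_x(m^\circ)=\chi_x(m)$ and $v_x(m^\circ)=v_x(m)$.

For $b\ne\mathrm{id}$, define

$$
\nu(b)=\lambda\big(\mathbf 1\{m\text{ is enclosed and }m^\circ=b\}\big).
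$$

Since $\mathcal E(b)=\sum_xv_x(b)$,

$$
\mathcal E(\nu)=\sum_{x\in B}\lambda((1-\iota)v_x)\ge R^2\Lambda-C\omega_R. \tag{16}
$$

*Step 3: the quadratic term.* Take $g=\ell_\nu$ in Lemma 3. For enclosed $m$, the $H$-invariance of $\mu$ and (8) give $\hat g(m)=\hat g(m^\circ)=E_\mu[g\,\ell_{m^\circ}]$. Therefore

$$
\lambda((1-\iota)\hat g)=E_\mu\ell_\nu^2.
$$

For the other patterns we use the bound

$$
E_\mu\ell_b(mc)\ge-\sum_x\chi_x(b)\chi_x(m). \tag{17}
$$

If $b$ and $m$ have a common active site, this follows from $\ell_b\ge-1$. Otherwise, write

$$
\ln(1+\ell_b(c))=\sum_{x:\ \chi_x(b)=1}\big[V_x(c)-V_x(b^{-1}c)\big].
$$

On each $\mathcal N_x$ in this sum, $m$ is a constant in $H$. This constant commutes with $b$ and preserves $V_x$. Thus $\ell_b(mc)=\ell_b(c)$, which has mean zero. This proves (17).

Since $\sum_b\nu(b)\chi_x(b)\le\lambda(\chi_0)\le C$, (17) gives $\hat g(m)\ge-C\sum_{x\in B}\chi_x(m)$. Hence $\lambda(\hat g)\ge E_\mu\ell_\nu^2-C\omega_R$. The first inequality in (14) now yields

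$$
E_\mu\ell_\nu^2\le2(R+\rho)^2+C\omega_R. \tag{18}
$$

*Step 4: conclusion.* Use the weights $\Lambda\nu/2$ in (9). By (16) and (18),

$$
L_R^2\ge\Lambda^2-C\,\frac{R+\omega_R}{R^2}. \tag{19}
$$

Section VI shows that $\liminf_NI_n(\delta)/\sqrt{n\delta}\ge L_R$ for every $R$. Together with (13) and (19), this gives

$$
\sup_RL_R\le\liminf_N\frac{I_n(\delta)}{\sqrt{n\delta}}\le\limsup_N\frac{I_n(\delta)}{\sqrt{n\delta}}\le\Lambda\le\liminf_RL_R.
$$

So all these quantities are equal and finite.

A non-identity single-site pattern $b$ is not constant, so by (S) the function $U(bc)-U(c)$ is not identically zero. Also, $E_\mu e^{U(c)-U(bc)}=1$, and $\mu$ gives every local configuration positive probability. Jensen's inequality then gives $\mathcal E(b)>0$. Hence $L>0$, and part 1) is proven.

For part 2), Lemma 4 and the Cauchy–Schwarz inequality give

$$
\sum_{j=1}^K2^{-j}\sum_{|z|\le2^j}u(z)\le\sum_{|z|\le2^K}\frac{2u(z)}{\max(|z|,1)}\le C\sqrt K.
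$$

By (15), some $R'=2^j$ with $j\le K$ therefore has $(R'+\omega_{R'})/R'^2\le C/\sqrt K$. Take $K=\lfloor\log_2R\rfloor$ and use (19) with $\Lambda=L$.

The upper bound in part 3) follows from part 1) and (4). Convergence of the full sequence is shown in Appendix B, and the lower bound is proven next. ∎

## VI. Achievability

The codes place rare patterns in separated blocks $B_1,\dots,B_k$. Let $\nu_j$ be weights on the non-identity patterns supported in $B_j$. Assume that the block sizes and total weights are bounded, that $k\to\infty$, and that $0<t=O(k^{-1/2})$.

Independently for each $j$, let $m_j=b$ with probability $t\nu_j(b)$, and let $m_j$ be the identity otherwise. Put $m=m_1\cdots m_k$ and

$$
\ell_j=\sum_b\nu_j(b)\Big(\frac{P^b}{P}-1\Big),\qquad\phi_j(c)=\sum_b\nu_j(b)\ln\frac{P(c)}{P(bc)}.
$$

These functions are uniformly bounded by (M2).

**Lemma 5.** For this random pattern,

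$$
\mathcal D(Q\|P)=\frac{t^2}2\sum_jE_P\ell_j^2+o(1),\qquad I(m;s)=t\sum_jE_P\phi_j-O(1). \tag{20}
$$

Suppose also that, for a constant $\varphi>0$, $\sum_j\phi_j(c)\ge k\varphi$ with probability tending to one. Then there are codes with stego distribution $Q$, vanishing decoding error, and $\ln M\ge tk\varphi-o(\sqrt k)$.

*Proof.* By (F2), $Q/P=\prod_j(1+t\ell_j)$. By (F1), the $\ell_j$ are conditionally independent and centered. Hence

$$
\mathcal D(Q\|P)=\sum_jE_P[(1+t\ell_j)\ln(1+t\ell_j)].
$$

Taylor's formula gives the first part of (20), and (3) gives the second.

By (F2), the information density is

$$
i(m;s)=\ln\frac{P^m(s)}{Q(s)}=\sum_j\ln\frac{P(c)}{P(m_jc)}-\ln\frac{Q(s)}{P(s)}.
$$

Given $c$, the sum has independent terms, mean $t\sum_j\phi_j(c)$, and variance $O(kt)=O(\sqrt k)$. The positive part of $\ln(Q/P)$ has mean at most $\mathcal D(Q\|P)+1=O(1)$ under $Q$. By the Chebyshev and Markov inequalities, $i(m;s)\ge tk\varphi-k^{1/3}$ with probability tending to one.

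Let the key be a codebook of $M$ independent copies of $m$. The stego distribution is then exactly $Q$. Shannon's random coding bound [21] states that, for any $y>0$, the decoding error is at most $\Pr[i(m;s)\le\ln M+y]+e^{-y}$. Take $y=k^{1/3}$ and $M=\lceil\exp(tk\varphi-3y)\rceil$. ∎

*Proof of Theorem 1, part 3).* One of the $J$ colour classes contains $k\ge\zeta n/J$ of the given sites. Use these sites as blocks, each with weight one on its pattern $b$. Since $|\ell_j|\le1/\kappa$, the choice $t=\kappa\sqrt{\delta/k}$ gives $\mathcal D(Q\|P)\le\delta/2+o(1)$.

At each chosen site $x$, $E_P\phi_j=\mathcal D(P^b\|P)\ge\zeta$. So some configuration $\sigma$ on $\mathcal N_x$ has $r_x(\sigma,b\sigma)\le e^{-\zeta}$. Every conditional distribution $p$ on $\mathcal N_x$ then satisfies

$$
p(\sigma)-p(b\sigma)\ge\zeta':=\kappa^{d+1}(1-e^{-\zeta}).
$$

Now $E[\phi_j\mid\mathcal N_x^c]$ is the divergence between $p$ and $p(b\,\cdot)$, so it is at least $2\zeta'^2$ by Pinsker's inequality. By (F1) and Chebyshev's inequality, Lemma 5 applies with $\varphi=\zeta'^2$. Take $A'=\frac12\kappa\zeta'^2\sqrt{\zeta/J}$. ∎

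*Proof of the lower bounds in Theorem 2.* Fix $R$, weights $\nu$ with $\mathcal E(\nu)>0$, and $0<\xi<1$. Use $k=\lfloor N/(R+\rho)\rfloor^2$ separated squares of side $R$, each with a translate of $\nu$. Set

$$
t=(1-\xi)\sqrt{\frac{2\delta}{kE_\mu\ell_\nu^2}}.
$$

By (20) and local convergence, $\mathcal D(Q\|P)\to(1-\xi)^2\delta$ and

$$
\frac{I(m;s)}{\sqrt{n\delta}}\to(1-\xi)\frac{\sqrt2\,\mathcal E(\nu)}{(R+\rho)\sqrt{E_\mu\ell_\nu^2}}.
$$

By (10), the supremum of this limit over $\xi$ and $\nu$ is $L_R$.

The $\phi_j$ are translates of one local function with $\mu$-mean $\mathcal E(\nu)$. This function is $H$-invariant because $H$ commutes with $G$. Under (U), Appendix B gives $k^{-1}\sum_j\phi_j\to\mathcal E(\nu)$ in probability. Lemma 5 then applies with every $0<\varphi<\mathcal E(\nu)$. So codes approach $L_R$ for each $R$, and hence they approach $L$. ∎

## VII. Relationship to the SRL

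Theorem 1 gives both directions of the SRL under its assumptions. Messages of order $\sqrt n$ can be sent with any fixed positive divergence. Conversely, suppose that $\ln M/\sqrt n\to\infty$ and the decoding error vanishes. Part 2) then forces $\mathrm{TV}(Q,P)\to1$, so both error probabilities of the optimal warden tend to zero. This also forces $\mathcal D(P\|Q)\to\infty$. Thus the upper bound of order $\sqrt n$ holds for the reverse divergence considered in [1] as well.

Inequality (10) is the analogue of the variance bound in [10]. That bound alone cannot prove the SRL. For the critical Ising model on the torus, the energy variance has order $n\ln n$ [22], so the variance per site diverges. This model satisfies (S) and (U), and Theorem 2 shows that its coding limit is nevertheless $L\sqrt{n\delta}$ with $0<L<\infty$.

## VIII. Bound Interpretation

The Gaussian value $L=1$ in (1) is neither an upper nor a lower bound for Gibbs covers. Consider independent elements with $q\ge3$, where one symbol has probability $1/2$ and the others are equally likely. Let $G$ be the cyclic shifts, and give weight one to every single-site pattern. Then $\ell_\nu=\sum_{x\in B}(1/P(c_x)-q)$, which is an increasing affine function of $-\ln P(c_B)$. So (10) is asymptotically tight and

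$$
L=\frac{\ln(q-1)}{\sqrt2}.
$$

This is about $0.49$ for $q=3$ and $3.92$ for $q=256$. The example is memoryless, so its value also follows from [7].

Theorem 2 also gives a formula in terms of local averages for some dependent covers. Let $\mathbb V=\{-1,1\}$ and

$$
U(c)=-h\sum_xc_x-\beta\sum_{x\sim y}c_xc_y,
$$

where $x\sim y$ runs over unordered horizontal and vertical neighbour pairs. Define

$$
\mathcal E_1=2E_\mu\Big[c_0\Big(h+\beta\sum_{y\sim0}c_y\Big)\Big],\qquad
\mathcal F=E_\mu e^{-4c_0(h+\beta\sum_{y\sim0}c_y)}+\sum_{y\sim0}E_\mu e^{-4\beta c_0c_y}-5.
$$

**Corollary 1.** For every $h>0$ there is $\beta_0>0$ such that

1. $L=\mathcal E_1\sqrt{2/\mathcal F}$ for $-\beta_0\le\beta\le0$;
2. $L>\mathcal E_1\sqrt{2/\mathcal F}$ for $0<\beta\le\beta_0$.

The proof is given in Appendix C. The quantity $\mathcal E_1\sqrt{2/\mathcal F}$ is the limit obtained from (9) when only single flips are used. Single flips are therefore optimal for weak negative coupling. For weak positive coupling, it is strictly better to also flip adjacent pairs. This is consistent with the empirical benefit of synchronizing neighbouring changes [23].

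## IX. Discussion

The degree bound cannot be removed from Theorem 1. Draw $p$ uniformly from $[1/4,1/2]$, and given $p$ let the cover bits be independent Bernoulli($p$). This is an MRF on the complete graph with $\kappa=1/4$.

Flip each bit independently with probability $\xi<1/2$. The new parameter $p'$ is uniform on a subinterval of relative length $1-2\xi$, so $\mathcal D(Q\|P)\le-\ln(1-2\xi)$. With $h_2$ the binary entropy,

$$
I(m;s)\ge nE[h_2(p')-h_2(p)]-\ln(n+1),
$$

which is linear in $n$. This is the known effect of noise uncertainty [24].

Positivity cannot be removed from part 2). On a connected graph, take the alphabet $\mathbb Z_k\times\mathbb Z_2$. Let all first components equal one uniform value $j\in\{0,\dots,k-1\}$. Given $j$, let the second components be independent Bernoulli($1/2-2^{-j-2}$).

Add one to every first component and flip each second component with probability $1/4$. This turns the distribution for $j$ into that for $j+1$ when $j<k-1$, so $\mathrm{TV}(Q,P)\le1/k$. The receiver can read $j$ and sees a binary symmetric channel with crossover probability below $1/2$. Random coding then gives a linear rate.

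The results have three main limitations.

- The constants $A$ and $C$ given by the proofs are very large for realistic alphabets. They do not provide useful numerical bounds at practical image sizes.
- The exact constant is proven only in two dimensions. In higher dimensions Theorem 1 applies, but Lemma 4 no longer makes the boundary term (15) negligible.
- Without (U), the constant $L$ solves (2) and bounds the coding limit from above. Equality for codes is not claimed in that case.

## X. Conclusion

The maximum rate of cover-independent embedding was studied for finite-alphabet Gibbs covers without a Gaussian approximation. First, the square root upper bound was proven for all bounded-degree MRFs with conditional probabilities bounded below, with a matching order for nondegenerate covers. Second, the exact constant in the mutual information problem was found for planar covers satisfying (S), together with a convergence rate for its finite approximations. Third, this constant was shown to be the coding limit under (U), which includes the critical Ising model. The exact constant in three or more dimensions remains open.

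## Appendix A. Potentials That Satisfy Condition (S)

For $v\in\mathbb V$, let $\bar U(v)$ be the average of $U_{\{0\}}(c)$ when $c_0=v$ and the other sites are independent and uniform. Suppose that $\Delta_x(m)=0$. Averaging $\ln r_x$ over the neighbours of $x$ gives

$$
\bar U(m_xv)-\bar U(m_xv')=\bar U(v)-\bar U(v')\quad\text{for all }v,v'.
$$

Summing over $v'$ gives $\bar U(m_xv)=\bar U(v)$. If $\bar U$ is injective, then $m_x$ is the identity, so (S) holds for every $G$. Each equation $\bar U(v)=\bar U(v')$ with $v\ne v'$ defines a hyperplane in the space of potentials.

Now take $U=-\beta\sum_{x\sim y}\mathbf 1\{c_x=c_y\}$ with $\beta\ne0$, and let $G$ be the cyclic shifts. If $\Delta_x(m)=0$, then

$$
\sum_{y\sim x}\big(\mathbf 1\{c_x+m_x=c_y+m_y\}-\mathbf 1\{c_x=c_y\}\big)
$$

does not depend on $c_x$. Its average over $c_x$ is zero, so it vanishes. Averaging over any three of the neighbours shows that the remaining summand vanishes. Hence $m_y=m_x$ for all $y\sim x$, and (S) holds with $H=G$.

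## Appendix B. Averages of Local Functions Under Condition (U)

Every local limit of $P_N$ is an $H$-invariant Gibbs measure. Such a measure is determined by its values on $H$-invariant local functions. Under (U) the limit $\mu$ is therefore unique, and the full sequence converges.

Let $\phi$ be an $H$-invariant local function. Every limit of conditional distributions on squares $W\uparrow\mathbb Z^2$, with any boundary values, is a Gibbs measure [18]. By compactness and (U), $E[\phi\mid W^c]\to E_\mu\phi$ uniformly in the boundary values.

Let $\phi'$ and $\phi''$ be translates of $\phi$. Condition on the outside of a large square that surrounds the domain of $\phi'$ and avoids that of $\phi''$. This shows that $E_{P_N}[(\phi'-E_\mu\phi)(\phi''-E_\mu\phi)]$ tends to zero as their distance grows, uniformly in $N$. So the average of any $k\to\infty$ distinct translates converges to $E_\mu\phi$ in mean square.

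## Appendix C. Proof of Corollary 1

Since $h>0$, the function $\bar U$ is injective and (S) holds. For small $|\beta|$, Dobrushin's theorem [18] gives a unique Gibbs measure, which has all the lattice symmetries. Put $\tau=\tanh h$. The conditional distribution on any fixed finite set is within $O(\beta)$ of the product distribution with mean $\tau$. All error terms in $\beta$ below depend only on $h$.

Identify a pattern with the finite set $S$ that it flips. Let $p(S)$ be the number of adjacent pairs in $S$. There are $4|S|-2p(S)$ edges leaving $S$, so

$$
\mathcal E(S)=\mathcal E_1|S|-p(S)\big(4\beta\tau^2+O(\beta^2)\big). \tag{21}
$$

The flip at $z$ has $1+\ell_z=\exp(-2c_z(h+\beta\sum_{y\sim z}c_y))$. Applying (8) first to $S$ and then to $z$ gives

$$
E_\mu[\ell_z\ell_S]=E_\mu\exp\Big(-4c_z\Big(h\mathbf 1\{z\in S\}+\beta\sum_y{}'c_y\Big)\Big)-1. \tag{22}
$$

The primed sum is over those $y\sim z$ for which exactly one of $y,z$ is in $S$. Put $\Psi(S)=\sum_zE_\mu[\ell_z\ell_S]$, so that $\Psi(\{0\})=\mathcal F$. For $y\sim z$, put

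$$
w_y=e^{-4\beta c_zc_y}-1,\qquad K_1=E_\mu w_y=-4\beta\tau^2+O(\beta^2).
$$

Suppose that $z$ has $j$ neighbours in $S$. If $z\in S$, expanding (22) gives

$$
E_\mu[\ell_z\ell_S]=E_\mu\ell_z^2-j\Big(4\beta\tau\frac{\sinh3h}{\cosh h}+O(\beta^2)\Big).
$$

If $z\notin S$, then for small $|\beta|$,

$$
E_\mu[\ell_z\ell_S]=E_\mu\prod_{y\sim z,\ y\in S}(1+w_y)-1=jK_1+\binom j2\big(16\beta^2\tau^2+O(\beta^3)\big)\ge jK_1,
$$

with equality for $j\le1$. Sum over $z$ and use $\sinh3h-\sinh h=2\cosh2h\sinh h$. The result is

$$
\Psi(S)\ge\mathcal F|S|-p(S)\big(16\beta\tau^2\cosh2h+O(\beta^2)\big).
$$

Let $\alpha=\mathcal F/\mathcal E_1=\sinh(2h)/h+O(\beta)$. Then (21) gives

$$
\Psi(S)-\alpha\mathcal E(S)\ge-4\beta\tau^2p(S)\Big(4\cosh2h-\frac{\sinh2h}{h}+O(\beta)\Big). \tag{23}
$$

Equality holds when $S$ is a single site or an adjacent pair. The last factor is positive for small $|\beta|$, because $\sinh2h\le2h\cosh2h$.

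Let $\beta\le0$. Then $\Psi(S)\ge\alpha\mathcal E(S)$ for all $S$. Put $g=\sum_{z\in\{0,\dots,R+1\}^2}\ell_z$, so that $E_\mu g^2=\mathcal FR^2+O(R)$. Every $\nu$ in (9) satisfies $\alpha\mathcal E(\nu)\le E_\mu[g\ell_\nu]$. By (10) and the Cauchy–Schwarz inequality,

$$
L^2\le2\mathcal F/\alpha^2=2\mathcal E_1^2/\mathcal F.
$$

Equal weights on the single flips attain this value as $R\to\infty$, which proves part 1). The same argument gives the optimum over single flips for either sign of $\beta$.

Let $\beta>0$ and let $S$ be an adjacent pair. Then $\Psi(S)<\alpha\mathcal E(S)$ by equality in (23). Give weight one to each single flip and weight $\xi$ to each translate of $S$ in the square. Separated patterns have orthogonal functions $\ell_b$, so letting $R\to\infty$ gives

$$
L^2\ge\frac{2(\mathcal E_1+\xi\mathcal E(S))^2}{\mathcal F+2\xi\Psi(S)+O(\xi^2)}.
$$

For small $\xi>0$ this exceeds $2\mathcal E_1^2/\mathcal F$, which proves part 2). ∎
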